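# A Three-Halves Tail Condition for Inference on the Distribution of Individual Treatment Effects with Unbounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Marmer and Yu (2025) show that the empirical distribution of estimated individual treatment effects (ITEs) is asymptotically Gaussian and can be bootstrapped when outcomes are bounded and complier densities are bounded away from zero. We ask how much endogeneity this theory tolerates when outcomes are unbounded. Fix a regular level $v$ of the ITE, and let $h(t)$ be the gap between the distribution functions of $Y-vD$ in the two instrument arms at tail probability $t$. If $h(t)/t^{3/2}\to\infty$ in both tails, the Gaussian limit and the bootstrap remain valid, locally uniformly. If this fails in a tail that satisfies a monotonicity condition, no estimator has a locally uniform root-$n$ limit law. In the normal selection model with unequal outcome variances and endogeneity correlation $\rho$, the threshold is $|\rho|=1/\sqrt3$. Above it, the best locally uniform rate is $n^{-(1-\rho^2)/(1+\rho^2)+o(1)}$. If in addition the variance ratio is below $1+\rho^2$, the limit is a Brownian occupation time, and the bootstrap percentile interval for every quantile, including the median, has coverage tending to zero. In this model, a modified estimator restores pointwise validity for cumulative probabilities.

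**Keywords:** individual treatment effects, triangular models, irregular estimation, bootstrap, occupation times

**JEL classification:** C12, C14, C31, C36

## 1 Introduction

Under rank invariance, a binary instrument identifies the treatment effect of every individual, including those who do not respond to the instrument (Vuong and Xu, 2017). Feng, Vuong and Xu (2020, FVX hereafter) proposed estimates of these effects, called pseudo ITEs. Ma, Marmer and Yu (2025, MMY hereafter) derived Gaussian limits and bootstrap methods for their empirical cumulative distribution function (CDF) and quantiles.

MMY assume bounded outcomes and complier densities bounded away from zero. However, their limit at a level $v$ involves the complier density only at the ranks where the ITE equals $v$. One might therefore expect that tails are irrelevant for the median ITE, and that stronger endogeneity changes only its asymptotic variance.

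In this paper, we show that both expectations can fail when outcomes are unbounded. Endogenous selection makes compliers scarce at extreme ranks, so the pseudo ITEs there can fall on the wrong side of any given level. If these individuals form a share larger than $n^{-1/2}$, they displace the center of the estimated distribution by more than its standard error.

Our first contribution is a criterion. We call it the three-halves condition, and it involves only observable distributions. At regular levels, it implies MMY's limit along every sequence of laws within Hellinger distance $O(n^{-1/2})$ of the given law. Under a tail monotonicity assumption, it is also necessary for any estimator to have a common root-$n$ limit along these sequences.

Our second contribution describes the failure. When one regularly varying tail dominates, and one treatment status is suitably rare in it, the error converges to an occupation time of Brownian motion. The error has a fixed sign, resampling enlarges it, and percentile intervals have zero limiting coverage. For normal outcomes with unequal variances, this happens when $\rho^2>1/3$ and the variance ratio is below $1+\rho^2$. In an example with Student outcomes, $\nu$ degrees of freedom, bounded effects and asymmetric selection thresholds, it happens when $\rho\neq0$ and $\rho^2/(1-\rho^2)+1/\nu>1/2$.

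The closest earlier work is del Barrio, Cuesta-Albertos and Matrán (2022) on Galton's statistic, which is the share of ranks at which one empirical quantile function exceeds another. They show that power-order contact of the two distributions at rank 0 or 1 produces nonstandard rates and occupation-time limits. In the two-sample problem, that mechanism and that form of limit are theirs. We show that endogenous selection itself creates such contact, and we treat the FVX estimator, which minimizes a nonconvex criterion. To our knowledge, the criterion without a power law, its necessity for all estimators, the threshold for $\rho$ and the zero-coverage result are new.

A related literature studies averages that depend on tails; see Khan and Tamer (2010). Chhor, D'Haultfœuille, L'Hour and Mugnier (2026) give tail conditions for means of quantile–quantile transforms, and note that non-extremal quantile treatment effects need less. Our results show that non-extremal quantiles of the ITE do depend on the tails, although the influence function of its CDF is bounded. The gap between a finite information bound and uniform attainability goes back to Ritov and Bickel (1990).

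Section 2 presents the model. Section 3 gives the asymptotic results, Section 4 treats the bootstrap, and Section 5 specializes to normal selection. Proofs are in the appendices.

**Notation.** We write $d':=1-d$, use $\rightsquigarrow$ for weak convergence, and use $\lesssim$ for inequality up to a constant. The standard normal CDF and density are $\Phi$ and $\varphi$. The Hellinger distance is defined by $d_H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. "With high probability" means with probability tending to one.

## 2 Model and estimation of ITEs

### 2.1 Triangular model

We work within one covariate cell. The data are $n$ independent copies of $W=(Y,D,Z)$, where
$$Y=q_D(U),\qquad D=1(\eta\le s_Z).$$

**Assumption 1 (DGP).** (a) $U$ is uniform on $(0,1)$, the binary instrument $Z$ is independent of $(U,\eta)$, and $p_z:=\Pr[Z=z]>0$. (b) Each $q_d$ maps $(0,1)$ onto $\mathbb R$ and has a positive continuous derivative. (c) The functions $r_z(u):=\Pr[\eta\le s_z\mid U=u]$ are continuous, and $c:=r_1-r_0>0$ on $(0,1)$.

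The complier probability $c(u)$ may vanish at the endpoints at any speed. Let $\mathcal P$ be the set of laws of $W$ that satisfy Assumption 1, and fix $P\in\mathcal P$. A *local sequence* is a sequence $P_n\in\mathcal P$ with $n\,d_H^2(P_n,P)=O(1)$. Statements "along" it refer to samples drawn from $P_n$.

The ITE is $\Delta:=\delta(U)$, where $\delta:=q_1-q_0$. Its CDF under $P$ is $F=F_P$, and its quantile function is $Q$. Let $I=[\underline v,\overline v]$, possibly a single point.

**Assumption 2 (Regular levels).** For some $b\in(0,1/2)$, the set $\delta^{-1}(I)$ is nonempty and contained in $(b,1-b)$. Moreover, $\delta'\ne0$ on this set.

By compactness, $\delta(u)=v$ then has finitely many solutions $u_1(v),\dots,u_m(v)$, each continuous on $I$. On each of $(0,b]$ and $[1-b,1)$, the ITE stays on one side of $I$.

### 2.2 Pseudo ITEs and their empirical CDF

As in Imbens and Rubin (1997), define
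$$K_d(y):=\Pr[Y\le y,D=d\mid Z=d]-\Pr[Y\le y,D=d\mid Z=d'].$$
Then $K_d(q_d(u))=C(u):=\int_0^uc$. An individual with status $d'$ and outcome $y$ therefore has counterfactual outcome $K_d^{-1}(K_{d'}(y))$.

Let $\widehat K_d^{(-i)}$ be the leave-$i$-out sample analogue. Differentiating the FVX criterion shows that, for $D_i=d'$, their imputed outcome minimizes
$$t\mapsto\int_0^t\big\{\widehat K_d^{(-i)}(s)-\widehat K_{d'}^{(-i)}(Y_i)\big\}\,ds .$$
As MMY suggest for practice, we minimize over the range of the observed outcomes with status $d$. Any measurable rule may be used to break ties. The pseudo ITE $\widehat\Delta_i$ is the treated outcome minus the untreated outcome, one observed and the other imputed. Let $\widehat F$ and $\widehat Q$ be the empirical CDF and quantile function of the pseudo ITEs.

### 2.3 The reduced-form gap

For a level $v$, let $R:=Y-vD$, with CDF $G$ and density $g$. Define
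$$\theta(y):=\Pr[R\le y\mid Z=0]-\Pr[R\le y\mid Z=1]=K_0(y)-K_1(y+v).$$
Since $K_d\circ q_d=C$ and $K_d$ is strictly increasing,
$$\Delta-v\ \text{ and }\ \theta(R)\ \text{ have the same sign, and vanish together.}\tag{1}$$
This is a form of the moment condition of Chernozhukov and Hansen (2005).

The gaps in the two tails are $h_-(t):=|\theta(G^{-1}(t))|$ and $h_+(t):=|\theta(G^{-1}(1-t))|$. A tail with gap $h$ satisfies the *three-halves condition* at $v$ if
$$h(t)/t^{3/2}\to\infty\quad\text{as }t\downarrow0.\tag{T}$$
To interpret the exponent, note that the sampling error of the gap at tail probability $t$ has order $\sqrt{t/n}$. The share that matters for root-$n$ inference is $t=n^{-1/2}$, and there $\sqrt{t/n}=t^{3/2}$.

## 3 Asymptotic properties

### 3.1 Asymptotic Gaussianity

Let $r:=p_0r_0+p_1r_1$ and $\pi(Z):=Z/p_1-(1-Z)/p_0$. Define
$$\omega_j(v):=\frac{(1-r)q_1'+rq_0'}{c\,|\delta'|}\big(u_j(v)\big),$$
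$$\psi_v(W):=1(\Delta\le v)-F(v)+\pi(Z)\sum_{j=1}^m\omega_j(v)\{1(U\le u_j(v))-u_j(v)\}.$$
Let $\mathbb F$ be the centered Gaussian process with covariance $\mathrm E[\psi_v\psi_{v'}]$. It is the limit found by MMY.

The proof splits $\widehat F-F$ into the sample mean of $\psi_v$ and two tail terms. Each tail term counts pseudo ITEs that lie on the wrong side of $v$. We show that these individuals all lie beyond the innermost point of the tail at which sampling noise is comparable to the gap. Under (T), their share is $o_p(n^{-1/2})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let both tails satisfy (T) at $\underline v$ and $\overline v$.*

*(i) Along every local sequence, $\sqrt n(\widehat F-F_{P_n})\rightsquigarrow\mathbb F$ in $\ell^\infty(I)$.*

*(ii) Under $P$, $\sqrt n(\widehat Q-Q)\rightsquigarrow-(\mathbb F/F')\circ Q$, uniformly on compact subsets of $(F(\underline v),F(\overline v))$.*

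**Remark 1.** Suppose instead that each $q_d$ is continuous on $[0,1]$ and that $\delta(0),\delta(1)\notin I$. Then the Gaussian limit under $P$ needs no tail condition. For small $b'$, every individual with $U\le b'$ is imputed a value in $[q_d(0),q_d(2b')]$ with high probability, so the pseudo ITE is close to $\delta(0)$. The upper tail is symmetric, and the proof of Lemma 1 covers the remaining ranks. MMY's simulation design is of this kind, although its complier density vanishes at the top rank. It therefore cannot reveal the failure described below.

### 3.2 Necessity of the condition

**Assumption 3 (Monotone tail).** Far enough in the given tail, $\Pr[Z=1\mid R=y]-p_1$ is nonzero, and its absolute value lies between two positive multiples of a monotone function of $y$.

The idea is to erase the dependence between $R$ and $Z$ in the tail while keeping the law of $D$ given $(R,Z)$. This change stays within the model. It costs $O(h(t)^2/t)$ in squared Hellinger distance, and it moves the ITEs of a share of order $t$ to the level $v$.

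**Theorem 2.** *Let Assumption 1 hold, fix $v$, and let a tail with gap $h$ satisfy Assumption 3. Let $t_n\to0$ be positive.*

*(i) If (T) fails in this tail, there is no estimator $\check F_n$ such that $\sqrt n(\check F_n-F_{P_n}(v))$ converges to the same law along every local sequence.*

*(ii) If $nh(t_n)^2/t_n=O(1)$, no estimator has error $o_p(t_n)$ along every local sequence.*

*(iii) Suppose that $nh(t_n)^2/t_n\to0$. Any interval with asymptotic coverage at least $1-\alpha$ along every local sequence has length at least $t_n/4$, with $P$-probability at least $1-2\alpha-o(1)$.*

Combining the two theorems gives the criterion.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $I=\{v\}$, and let both tails satisfy Assumption 3. Some estimator of $F(v)$ has a common root-$n$ limit law along all local sequences if and only if both tails satisfy (T). In that case, $\widehat F(v)$ is such an estimator.*

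### 3.3 A non-Gaussian limit

We next consider the fixed law $P$. For a given tail, let $A_t$ be the event that $R$ lies in the part of that tail with probability $t$. Put
$$\kappa_d(t):=\Pr[A_t,D=d\mid Z=d]-\Pr[A_t,D=d\mid Z=d'],$$
so that $h=|\kappa_0-\kappa_1|$.

**Assumption 4 (Selected tail).** (a) The gap $h$ is regularly varying at zero with index $\beta>3/2$. (b) For some $d$, we have $\Pr[A_t,D=d]=O(\kappa_d(t))$ and $\kappa_d(t)=t^{\lambda+o(1)}$, where $1<\lambda<2\beta-1$.

Part (b) says that one status is rare in the tail and that compliers form a nonvanishing share of it. The upper bound on $\lambda$ ensures that this status is still observed at the relevant depth.

Choose $a_n\to0$ with $np_0p_1h(a_n)^2/a_n\to1$. Then $a_n=n^{-1/(2\beta-1)+o(1)}$, which is of larger order than $n^{-1/2}$. For a standard Brownian motion $\mathbb B$, let
$$T_\beta:=\int_0^\infty1\{\mathbb B(t)>t^\beta\}\,dt .$$
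By the law of the iterated logarithm, $0<T_\beta<\infty$ almost surely.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $I=\{v\}$. Suppose that one tail satisfies Assumption 4 and that the gap $\tilde h$ of the other satisfies $\tilde h(t)/h(t)\to\infty$. Let $\varsigma$ be the sign of $\Delta-v$ in the first tail. Then, under $P$,*
$$a_n^{-1}\big(\widehat F(v)-F(v)\big)\rightsquigarrow\varsigma\,T_\beta .$$

## 4 Bootstrap inference

### 4.1 Validity and failure

Let $\widehat F^\dagger$ and $\widehat Q^\dagger$ be computed from a nonparametric bootstrap sample, with all pseudo ITEs re-estimated. The percentile interval runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of the resampling distribution, where $\alpha\in(0,1)$.

**Theorem 4.** *(i) Under the conditions of Theorem 1, along every local sequence, $\sqrt n(\widehat F^\dagger-\widehat F)\rightsquigarrow\mathbb F$ in $\ell^\infty(I)$ conditionally on the data, in probability. The percentile intervals and constant-width bands for the CDF have limiting coverage $1-\alpha$. Under $P$, so do those for the quantiles in Theorem 1(ii).*

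*(ii) Under the conditions of Theorem 3, unconditionally,*
$$a_n^{-1}\big(\widehat F^\dagger(v)-F(v)\big)\rightsquigarrow\varsigma\,2^{1/(2\beta-1)}T_\beta .$$
*The percentile intervals for $F(v)$ and for the quantile of order $F(v)$ have coverage tending to zero.*

**Remark 2.** In MMY's 401(k) application, the percentile interval for the share of positive ITEs is $[0.851,0.919]$, while the point estimate they quote is $0.917$. They take this to suggest that more households may be harmed than the estimate indicates. Theorem 4(ii) offers another possibility: noise in the tails creates spurious negative effects, and resampling creates more. We have not reanalyzed the data, and other sources of bias could produce the same pattern.

### 4.2 A modified estimator

Let $\widehat\theta$ be the sample analogue of $\theta$. Let $\widehat y_-$ and $\widehat y_+$ be the smallest and largest $R_i$ with $|\widehat\theta(R_i)|\ge\sqrt{\log n/n}$. Define $\widehat F^\circ(v)$ by changing the summands of $\widehat F(v)$ as follows:

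- if $R_i\le\widehat y_-$, use $1\{\widehat\theta(\widehat y_-)<0\}$;
- if $R_i\ge\widehat y_+$, use $1\{\widehat\theta(\widehat y_+)<0\}$.

If no $R_i$ meets the threshold, make no change.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $I=\{v\}$, and let $\theta$ be monotone far enough in each tail. Under $P$, $\sqrt n(\widehat F^\circ(v)-F(v))\rightsquigarrow\mathbb F(v)$, and the percentile interval based on $\widehat F^\circ$ has limiting coverage $1-\alpha$.*

No rate condition on the gap is needed. The modification extrapolates the last detectable sign into each tail. When Theorem 2(i) applies, its limit law cannot hold along all local sequences.

## 5 Normal selection

Let $(\epsilon,\eta)$ be standard bivariate normal with correlation $-\rho\in(-1,1)$, so that $\rho>0$ means positive selection. Let $U=\Phi(\epsilon)$, and let $s_0<s_1$ be finite.

**Corollary 2 (Normal outcomes).** *Let the potential outcomes be $\mu_d+\sigma_d\epsilon$ with positive $\sigma_0\ne\sigma_1$. Put $k:=\max_d\sigma_d^2/\min_d\sigma_d^2$ and $\beta:=1/(1-\rho^2)$, and let $I$ be any compact interval.*

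*(i) If $\rho^2<1/3$, the conclusions of Theorems 1 and 4(i) hold.*

*(ii) If $\rho^2>1/3$, there is a sequence $a_n=n^{-(1-\rho^2)/(1+\rho^2)+o(1)}$ such that $\sup_I|\widehat F-F_{P_n}|=O_p(a_n)$ along every local sequence. At no level $v$ does any estimator have error $o_p(a_n)$ along every local sequence.*

*(iii) If $\rho^2>1/3$, the following hold under $P$.*

- *(a) If $k<1+\rho^2$, then $a_n^{-1}(\widehat F-F)\rightsquigarrow\operatorname{sgn}(\rho)\,T_\beta$ in $\ell^\infty(I)$. The limit is constant in $v$.*
- *(b) If $1+\rho^2<k<2\beta/3$, then for each $v$ there is $a_n'=n^{-k/(2\beta-k)+o(1)}$ with $(\widehat F(v)-F(v))/a_n'\rightsquigarrow-\operatorname{sgn}(\rho)\,T_{\beta/k}$.*
- *(c) If $k>\max\{1+\rho^2,2\beta/3\}$, then $\sqrt n(\widehat F-F)\rightsquigarrow\mathbb F$ in $\ell^\infty(I)$.*

*In cases (a) and (b), the percentile interval for each cumulative probability and each quantile has coverage tending to zero.*

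*(iv) Theorem 5 applies for all $\rho$ and $v$.*

In case (c), restricting the imputations to the sample range happens to keep the extreme pseudo ITEs on the correct side of $v$. By part (ii), this protection is not locally uniform. We do not treat the boundaries between the cases.

**Corollary 3 (Student outcomes).** *Let $q_0$ be the Student quantile function with $\nu>0$ degrees of freedom. Let $\delta\in C^1[0,1]$ with $\delta'>0$, and let $I\subset(\delta(0),\delta(1))$. Put $\beta:=1/(1-\rho^2)+1/\nu$.*

*(i) If $\beta<3/2$, Theorems 1 and 4(i) apply.*

*(ii) If $\beta>3/2$, $\rho\ne0$ and $s_0+s_1\ne0$, Theorems 3 and 4(ii) apply at every $v\in I$.*

Thus, when $\nu\le2$ and $s_0+s_1\neq0$, any nonzero endogeneity gives zero limiting coverage, even though the ITE is bounded.

## Appendix A Auxiliary results

### A.1 A common framework

Throughout, $U=q_D^{-1}(Y)$ and $\Delta=\delta(U)$ are the functions of $W$ determined by $P$. Put $e_n:=(\log n)^2/n$. A *half-line* is a set $\{Y\le y,D=d,Z=z\}$ or $\{Y>y,D=d,Z=z\}$, where $y$ may be infinite.

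Let $\Pi_n$ be a possibly random probability measure, and let $K_{d,n}$ be its version of $K_d$. Let $m_n(w)$ be an imputed outcome, $\widehat\Delta$ the resulting ITE, and $F_n(v):=\Pi_n(\widehat\Delta\le v)$. We call the sequence *admissible* if the following hold.

- **(A1)** The process $\sqrt n(\Pi_n-P)$ on half-lines is uniformly $O_p(1)$, and is asymptotically equicontinuous in $y$ on compact sets.
- **(A2)** For every half-line $A$, $\mathrm E\sup_{A'}|(\Pi_n-P)(A')|^2\lesssim P(A)/n+n^{-2}$. The supremum is over half-lines $A'\subseteq A$ with the same direction.
- **(A3)** With high probability, for $\Pi_n$-almost every $w=(y,d',z)$, the value $m_n(w)$ minimizes $t\mapsto\int_0^t\ell_w$ over an interval $J_d$. This interval contains the $\Pi_n$-support of $Y$ on $\{D=d\}$, and
$$\sup_s|\ell_w(s)-K_{d,n}(s)+K_{d',n}(y)|\le e_n .$$

Given a local sequence $P_n$, three sequences are admissible.

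1. *The law $P_n$ with its true counterfactuals.* Here $F_n=F_{P_n}$, and (A3) holds with no error. Both (A1) and (A2) follow from $|(P_n-P)(A)|\le2d_H\sqrt{P(A)}+d_H^2$.
2. *The empirical measure $\mathbb P_n$ of a sample from $P_n$, with the FVX imputations.* Place the four lines indexed by $(d,z)$ end to end. Then $\sqrt n(\mathbb P_n-P_n)$ is a uniform empirical process composed with CDFs that converge uniformly to a continuous limit, which gives (A1). Symmetrization and Doob's inequality bound the expected squared supremum of $\mathbb P_n-P_n$ by $16P_n(A)/n$, which gives (A2). Leaving out an observation changes $K_{d,n}$ by $O_p(1/n)$ uniformly, which gives (A3).
3. *The bootstrap measure $\mathbb P_n^\dagger$ with its imputations.* Apply the preceding argument conditionally on the data.

Let $\Omega_n$ be the event that $\Pi_n(Z=z)\ge p_z/2$ for both $z$. It has high probability, and (A2) yields
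$$\mathrm E\Big[\sup_{s\le y}|K_{d,n}(s)-K_d(s)|^2\,;\,\Omega_n\Big]\lesssim\frac{P(Y\le y,D=d)}{n}+\frac1{n^2}.\tag{2}$$

We use three transformations. Replacing $Y$ by $R$ reduces the level to $v=0$. Replacing $(D,Z)$ by $(1-D,1-Z)$ exchanges the statuses. Replacing $Y$ by $-Y$ exchanges the tails. The last two reverse the signs of the true and pseudo ITEs.

Each transformation preserves $\mathcal P$ and the admissibility of the three sequences above. For the reflection, this uses $K_{0,n}(\infty)=K_{1,n}(\infty)$ and the fact that all atoms are $O_p(\log n/n)$.

Minimizers will be located from the sign of $\ell_w$, as in the switch relation of isotonic estimation (Groeneboom and Jongbloed, 2014).

### A.2 The central ranks

Define
$$E_n^-(v):=\Pi_n\big[\{1(\widehat\Delta\le v)-1(\Delta\le v)\}1(U<b)\big],$$
and define $E_n^+(v)$ in the same way with $U>1-b$. The next lemma localizes MMY's expansion. Its level-set step is that of Chernozhukov, Fernández-Val and Galichon (2010).

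**Lemma 1.** *Under Assumptions 1 and 2, every admissible sequence satisfies*
$$F_n(v)-F(v)=(\Pi_n-P)\psi_v+E_n^-(v)+E_n^+(v)+o_p(n^{-1/2})$$
*uniformly on $I$. The same holds if $F_n$ and $E_n^\pm$ are defined with $\widehat\Delta<v$.*

*Proof.* Let
$$H_n(u):=K_{1,n}(q_1(u))-K_{0,n}(q_0(u))=\Pi_n(U\le u\mid Z=1)-\Pi_n(U\le u\mid Z=0).$$
By (A1), uniformly in $u$,
$$H_n(u)=(\Pi_n-P)\big[\pi(Z)\{1(U\le u)-u\}\big]+O_p(1/n).$$

Consider an untreated individual whose rank $u$ lies in a fixed compact subset of $(0,1)$. Then
$$\ell_w(s)=K_{1,n}(s)-K_{1,n}(q_1(u))+H_n(u)+O(e_n).$$
The function $K_1$ is increasing, with derivative $c(u)/q_1'(u)$ at $q_1(u)$. Hence $\ell_w(s)$ has the sign of $s-q_1(u)$ outside a window of width $O_p(n^{-1/2})$. Inside that window, equicontinuity gives
$$\ell_w(s)=\frac{c(u)}{q_1'(u)}\{s-q_1(u)\}+H_n(u)+o_p(n^{-1/2}).$$
With high probability, $J_1$ contains all these windows. This locates the minimizer up to $o_p(n^{-1/2})$. The treated case is the same with $-H_n$ in place of $H_n$. Thus, uniformly on compact sets of ranks,
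$$\widehat\Delta=\delta(U)-q_{1-D}'(U)H_n(U)/c(U)+o_p(n^{-1/2}).$$

For $U\in[b,1-b]$, the indicators of $\widehat\Delta\le v$ and $\Delta\le v$ can therefore differ only within $O_p(n^{-1/2})$ of some $u_j=u_j(v)$. There, for status $d$, the inequality $\widehat\Delta\le v$ reads
$$\delta'(u_j)(U-u_j)\le q_{d'}'(u_j)H_n(u_j)/c(u_j)+o_p(n^{-1/2}).$$
By (A1), intervals $L$ in such a neighborhood satisfy
$$\Pi_n(U\in L,D=d)=|L|\Pr[D=d\mid U=u_j]+o_p(n^{-1/2})$$
uniformly. Summing over $d$ and $j$, the central ranks contribute $\sum_j\omega_j(v)H_n(u_j)+o_p(n^{-1/2})$ to $F_n(v)-\Pi_n(\Delta\le v)$. The argument is unchanged for the strict inequality. ∎

### A.3 The extreme ranks

Call an individual *misplaced at $v$* if $(\widehat\Delta-v)(\Delta-v)\le0$. Then $|E_n^\pm(v)|$ is at most the misplaced mass in the corresponding tail. Within a tail, anyone misplaced at some $v\in I$ is also misplaced at $\underline v$ or $\overline v$. We state the next two lemmas for the lower tail.

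Fix $v\in I$ and let $y_b:=\max\{q_0(b),q_1(b)-v\}$. Everyone with $U<b$ has $R\le y_b$. By (1), $\theta$ has no zero on $(-\infty,y_b]$. After reducing to $v=0$, put
$$S_n(y):=e_n+\max_d\sup_{s\le y}|K_{d,n}(s)-K_d(s)|,\qquad\gamma(t):=\inf_{t\le t'\le G(y_b)}\frac{h_-(t')}{t'} .$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and consider an admissible sequence.*

*(a) With high probability, the following holds for all $y\le y_b$. If $|\theta(s)|>2S_n(s)$ on $[y,y_b]$, then no individual with $R=y$ is misplaced.*

*(b) Let $t_n\to0$ with $t_n\ge n^{-3/4}$. Outside an event of probability $\lesssim\{nt_n\gamma(t_n)^2\}^{-1}+o(1)$, all misplaced individuals with $U<b$ have $G(R)<t_n$, and their mass is at most $2t_n$.*

*Proof.* Take $v=0$. Exchanging the statuses if necessary, take $\theta>0$ on $(-\infty,y_b]$.

(a) We work on the event that (A3) holds, $\sup J_1>y_b$ and $\theta(y_b)>2S_n(\infty)$.

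For an untreated individual at $y$ and all $s\le y$,
$$\ell_w(s)\le K_{1,n}(s)-K_{0,n}(y)+e_n\le-\theta(y)+2S_n(y)<0 .$$
By right continuity of $K_{1,n}$, $\ell_w$ is also negative slightly to the right of $y$. Hence $m_n(w)>y$, and so $\widehat\Delta>0$.

For a treated individual at $y$, there are three ranges.

- If $s\in[y,y_b]$, then $\ell_w(s)\ge K_0(s)-K_1(y)-2S_n(s)\ge\theta(s)-2S_n(s)>0$.
- If $s>y_b$, then $\ell_w(s)\ge\theta(y_b)-2S_n(\infty)>0$.
- If $s$ is slightly below $y$, then $\ell_w(s)\ge K_0(s)-K_1(y)-2S_n(y)>0$, by continuity of $K_0$.

Moreover, $K_{0,n}(y-)\ge\theta(y)-S_n(y)>0$, so $J_0$ contains points below $y$. Hence $m_n(w)<y$, and again $\widehat\Delta>0$.

(b) By (2), $\mathrm E[S_n(y)^2;\Omega_n]\lesssim G(y)/n$ when $G(y)\ge n^{-3/4}$. Divide the tail into the blocks $2^jt_n\le G(s)<2^{j+1}t_n$, $j\geq0$. On block $j$, we have $\theta\ge2^jt_n\gamma(t_n)$. By Chebyshev's inequality, the probability that $\Omega_n$ holds and $\theta\le2S_n$ somewhere in the blocks is
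$$\lesssim\sum_{j\ge0}\frac{2^jt_n/n}{4^jt_n^2\gamma(t_n)^2}=\frac2{nt_n\gamma(t_n)^2}.$$
Now apply (a). Finally, (A2) gives $\Pi_n(G(R)\le t_n)=t_n(1+o_p(1))$. ∎

A regularly varying function with nonzero index is asymptotically equivalent to its monotone envelope (Bingham, Goldie and Teugels, 1987, Theorem 1.5.3). Under Assumption 4(a), we therefore have $\gamma(t)\sim h(t)/t$. For each $M>0$, this gives
$$n\,Ma_n\,\gamma(Ma_n)^2\to M^{2\beta-1}/(p_0p_1).\tag{3}$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let the lower tail satisfy Assumption 4 at $v$, with $\varsigma$ the sign of $\Delta-v$ there. Under $P$, $E_n^-(v)/a_n$ converges in law to $\varsigma T_\beta$ for the sample, and to $\varsigma2^{1/(2\beta-1)}T_\beta$ for the bootstrap sample. The same holds with the strict inequality.*

*Proof.* Take $v=0$, and label the rare status $1$. Fix $0<\varepsilon<M$. Call $\{y:\varepsilon a_n\le G(y)\le Ma_n\}$ the window, and put $h_n:=h(a_n)\sim\sqrt{a_n/(np_0p_1)}$.

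*Step 1: noise in the rare status is negligible.* Assumption 4(b) gives $P(Y\le s,D=1)\lesssim K_1(s)$ for all $s$. Apply (2) and Chebyshev's inequality to the $O(\log n)$ sets $\{K_1\le2^j/n\}$. With probability $1-O(1/\log n)$,
$$|K_{1,n}(s)-K_1(s)|\le\sqrt{e_nK_1(s)}+e_n\quad\text{for all }s.\tag{4}$$

On the window, $K_1=a_n^{\lambda+o(1)}$. Since $\lambda>1$, the bound in (4) is $o(h_n)$ there. Since $\lambda<2\beta-1$, we also have $K_1/e_n\to\infty$ there. Thus, with high probability, the window lies in the interior of $J_1$.

For $x\ge x_0\ge0$, we have $x-\sqrt{e_nx}\ge x_0-\sqrt{e_nx_0}-e_n/4$. Therefore, uniformly for $y$ in the window,
$$\sup_{s\le y}K_{1,n}(s)\le K_1(y)+o(h_n),\qquad\inf_{s\ge y}K_{1,n}(s)\ge K_1(y)-o(h_n).$$
The bounds in (4) are continuous in $s$, so both inequalities extend slightly past $y$.

Let $X_n(t):=(K_{0,n}-K_1)(G^{-1}(ta_n))/h_n$. By (A3), there are constants $\iota_n\to0$ with the following property. With high probability, every untreated individual in the window with $G(R)=ta_n$ has $\widehat\Delta>0$ if $X_n(t)>\iota_n$, and $\widehat\Delta<0$ if $X_n(t)<-\iota_n$.

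*Step 2: the limit of $X_n$.* Write $K_{0,n}-K_1=\theta+(K_{0,n}-K_0)$. By regular variation, the first term contributes $\varsigma t^\beta$ in the limit, uniformly on $[\varepsilon,M]$.

In the tail, $P(Y\le y,D=0\mid Z=z)\sim G(y)$ for both $z$, because $\theta$ and the treated mass are $o(G)$. We use the tail empirical process theorem (Csörgő and Horváth, 1993). It states that if $\alpha_N$ is the uniform empirical process, $a\to0$ and $Na\to\infty$, then $a^{-1/2}\alpha_N(a\,\cdot)\rightsquigarrow\mathbb B$ uniformly on compact sets.

Apply this in each instrument arm, conditionally on the arm sizes. The two variances sum asymptotically to $ta_n/(np_0p_1)\sim th_n^2$. Hence $X_n\rightsquigarrow\varsigma t^\beta+\mathbb B(t)$ on $[\varepsilon,M]$.

For the bootstrap, apply the same theorem conditionally on the data. The empirical tail probabilities, divided by $a_n$, converge uniformly to $t$. Resampling therefore adds an independent Brownian motion, and the limit has the law of $\varsigma t^\beta+\sqrt2\,\mathbb B(t)$.

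*Step 3: counting.* The function $t\mapsto\Pi_n(D=0,G(R)\le ta_n)/a_n$ converges uniformly to $t$ on $[0,M]$, in probability. The corresponding treated mass converges to zero. The limit of $X_n$ is continuous, and its zero set is almost surely Lebesgue-null.

Pass to an almost sure representation of these limits. By Step 1, the contribution of the window to $E_n^-/a_n$, for either form of the inequality, converges in law to
$$\varsigma\int_\varepsilon^M1\{\mathbb B(t)>t^\beta\}\,dt .$$
Individuals below the window contribute at most $\varepsilon+o_p(1)$. By Lemma 2 and (3), those above it contribute nothing, outside an event of probability $\lesssim M^{1-2\beta}+o(1)$. Let $\varepsilon\downarrow0$ and $M\uparrow\infty$.

For the bootstrap, replace $\mathbb B$ by $\sqrt2\,\mathbb B$. By Brownian scaling, this multiplies the occupation time by $2^{1/(2\beta-1)}$ in law. ∎

### A.4 A perturbation within the model

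**Lemma 4.** *Let Assumption 1 hold, and let a tail satisfy Assumption 3 at $v$. For all small $t$ and every $\varepsilon>0$, there are $P^+,P^-\in\mathcal P$ such that*
$$d_H^2(P^\pm,P)\lesssim h(t)^2/t,\qquad d_H(P^+,P^-)\le\varepsilon,\qquad F_{P^-}(v)-F_{P^+}(v)\ge t/4 .$$

*Proof.* Take $v=0$ and the lower tail. Let $f_{dz}$ be the density of $Y$ on $\{D=d\}$ given $Z=z$.

*Step 1: description of $\mathcal P$.* A law with $p_0,p_1>0$ lies in $\mathcal P$ if and only if the $f_{dz}$ are continuous and $f_{dd}>f_{dd'}$ on $\mathbb R$ (compare Kitagawa, 2015). Necessity is immediate.

For sufficiency, note that $\phi:=K_1^{-1}\circ K_0$ is an increasing $C^1$ diffeomorphism. The function $f_{0z}+(f_{1z}\circ\phi)\phi'$ is a positive continuous density that does not depend on $z$. Let $\Lambda$ be its CDF, and set
$$q_0=\Lambda^{-1},\qquad q_1=\phi\circ q_0,\qquad r_z\circ\Lambda=1-f_{0z}/\Lambda' .$$
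Choose the conditional CDF of $\eta$ to equal $r_z(U)$ at $s_z$. This structure satisfies Assumption 1 and generates the given law.

*Step 2: construction.* Let $g_z:=f_{0z}+f_{1z}$, so that $\theta'=g_0-g_1$. Let $\chi$ be continuous with values in $[0,1]$, equal to one on $\{G\le t/4\}$ and to zero on $\{G\ge t/2\}$. Fix a continuous density $\zeta$ supported on $[0,1]$. Define $\tilde P$ by keeping $p_z$ and setting
$$\tilde f_{dz}:=f_{dz}\,(1-\chi+\chi g/g_z)+1(d=z)\,\tau_z\zeta,\qquad\tau_z:=\int\chi(g_z-g).$$
For each $z$, the total mass is one.

Since $f_{00}f_{11}>f_{01}f_{10}$, we have $f_{dd}/g_d>f_{dd'}/g_{d'}$. The first term thus preserves the strict inequalities of Step 1. The second does so for small $t$, because $\tau_z\to0$. Hence $\tilde P\in\mathcal P$.

*Step 3: distance.* Put $\xi:=|\theta'|/g=|\Pr[Z=1\mid R=\cdot\,]-p_1|/(p_0p_1)$. On the support of $\chi$, for small $t$,
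$$\sum_d\Big(\sqrt{\tilde f_{dz}}-\sqrt{f_{dz}}\Big)^2\le(\sqrt g-\sqrt{g_z})^2\le\xi^2g .$$
The interval $[0,1]$ contributes $O(\tau_z^2)$, and $\tau_z^2\le\int_{G\le t/2}\xi^2g$ by Cauchy–Schwarz. Therefore
$$d_H^2(\tilde P,P)\lesssim t\sup_{G\le t/2}\xi^2 .$$

Since $\theta'$ has constant sign in the tail, $h(t)=\int_{G\le t}\xi g$. If the monotone function in Assumption 3 is nondecreasing, then
$$\sup_{G\le t/2}\xi\lesssim\inf_{t/2\le G\le t}\xi\le2h(t)/t .$$
If it is nonincreasing, $\xi$ is bounded above and away from zero in the tail, and the same bound holds. Thus $d_H^2(\tilde P,P)\lesssim h(t)^2/t$.

*Step 4: separation.* Under $\tilde P$, the gap vanishes on $\{G\le t/4\}$, and this set still has probability $t/4$. By (1), its members have ITE exactly zero. Obtain $P^\pm$ from $\tilde P$ by adding $\pm\iota$ to all treated outcomes, where $\iota>0$. Then
$$F_{P^-}(0)-F_{P^+}(0)=F_{\tilde P}(\iota)-F_{\tilde P}(-\iota)\ge t/4 .$$
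Translation is continuous in Hellinger distance, so a small $\iota$ gives the other two bounds. ∎

## Appendix B Proofs of the main results

**Proof of Theorem 1.** Condition (T) implies $\gamma(t)/\sqrt t\to\infty$. For $t_n=\varepsilon n^{-1/2}$, we thus have $nt_n\gamma(t_n)^2=\varepsilon^2\gamma(t_n)^2/t_n\to\infty$. Apply Lemma 2 at $\underline v$ and $\overline v$ in both tails. For each of the three admissible sequences, it gives $\sup_I|E_n^\pm|=o_p(n^{-1/2})$.

Now apply Lemma 1 to $\mathbb P_n$ and to $P_n$, and subtract. Uniformly on $I$,
$$\widehat F(v)-F_{P_n}(v)=(\mathbb P_n-P_n)\psi_v+o_p(n^{-1/2}).$$
The function $\psi_v$ is a finite linear combination of indicators of half-lines, with coefficients and endpoints continuous in $v$. The representation by a uniform empirical process in Section A.1 therefore gives (i).

On the interior of $I$, $F'=\sum_j|u_j'|$ is continuous and positive. Part (ii) follows from the delta method for the inverse map (van der Vaart, 1998, Lemma 21.4). ∎

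**Proof of Theorem 2.** Apply Lemma 4 with $t=t_n$ and $\varepsilon=1/n$. The total variation distance between $n$-fold products is at most $\sqrt n\,d_H$. It therefore tends to zero between the samples from $P_n^+$ and $P_n^-$.

In (ii), both sequences are local, and their targets differ by at least $t_n/4$. No estimator can then be within $o_p(t_n)$ of both.

In (iii), both sample laws also approach the sample law under $P$ in total variation. Under $P$, the interval thus contains both targets with probability at least $1-2\alpha-o(1)$.

For (i), take values $t\downarrow0$ along which $h(t)\lesssim t^{3/2}$, and let $n=\lceil t^{-2}\rceil$. Set $P_n^\pm=P$ for all other $n$. Both sequences are local. Suppose that a common limit law exists. Under $P_n^+$, the two variables $\sqrt n(\check F_n-F_{P_n^\pm}(v))$ then both converge to it. Along the subsequence, however, they differ by a deterministic amount of at least $1/4$. This is impossible. ∎

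**Proof of Theorem 3.** Let $\tilde\gamma$ be the analogue of $\gamma$ for the other tail. Since $\tilde h/h\to\infty$ and $\gamma(t)\to0$, we have $\tilde\gamma/\gamma\to\infty$. By (3) and Lemma 2 with $t_n=\varepsilon a_n$, that tail contributes $o_p(a_n)$. The linear term in Lemma 1 is $O_p(n^{-1/2})=o_p(a_n)$. Lemma 3 gives the result. ∎

**Proof of Theorem 4.** (i) Subtracting the expansions for $\mathbb P_n^\dagger$ and $\mathbb P_n$ gives
$$\widehat F^\dagger(v)-\widehat F(v)=(\mathbb P_n^\dagger-\mathbb P_n)\psi_v+o_p(n^{-1/2})$$
uniformly on $I$. By Markov's inequality, the remainder is also conditionally negligible in probability. The leading term, multiplied by $\sqrt n$, converges conditionally to $\mathbb F$ by the same representation as before.

The limits are symmetric and nondegenerate, since $\operatorname{Var}\psi_v\ge F(v)(1-F(v))>0$. Their sup-norms have continuous distributions. This gives the coverage statements for the CDF. The bootstrap delta method (van der Vaart, 1998, Theorem 23.9) gives those for quantiles.

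(ii) Repeat the proof of Theorem 3 for $\mathbb P_n^\dagger$. It gives the stated limit for both $\widehat F^\dagger(v)$ and $\widehat F^\dagger(v-)$. Let $\tau=F(v)$, so that $Q(\tau)=v$, and recall that $T_\beta>0$ almost surely.

If $\varsigma=1$, then $\widehat F^\dagger(v-)>\tau$ with high probability, and hence $\widehat Q^\dagger(\tau)<v$. If $\varsigma=-1$, then $\widehat F^\dagger(v)<\tau$ with high probability, and hence $\widehat Q^\dagger(\tau)>v$.

By Markov's inequality, the conditional probabilities of these events tend to one in probability. With high probability, both endpoints of each percentile interval therefore lie strictly on the same side of its target. ∎

**Proof of Theorem 5.** For the sample and for the bootstrap sample, $\sup|\widehat\theta-\theta|$ and $S_n(\infty)$ are $O_p(n^{-1/2})$. Since $\theta$ has no zero in the lower tail, $\widehat y_-\to_p-\infty$.

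With high probability, $\widehat\theta(\widehat y_-)$ has the sign of $\theta(\widehat y_-)$, and $|\theta(\widehat y_-)|\ge\frac12\sqrt{\log n/n}$. By (1), all modified summands in this tail are then correct. Monotonicity in the far tail, and continuity on the rest, give $|\theta|>2S_n(\infty)$ on $[\widehat y_-,y_b]$. By Lemma 2(a), the unmodified summands in this tail are also correct.

The upper tail is symmetric. The expansion of Lemma 1 therefore holds for $\widehat F^\circ$ without the tail terms. Conclude as in Theorems 1 and 4(i). ∎

**Proof of Corollary 2.** Assumptions 1 and 2 hold. Reflection reverses the signs of $\rho$ and $\Delta$. Exchanging the statuses does the same and also interchanges $\sigma_0$ and $\sigma_1$. We may therefore assume $\rho\ge0$ and $\sigma_0>\sigma_1$. Then $\Delta-v$ is positive in the lower tail and negative in the upper tail.

Let $x_0=(y-\mu_0)/\sigma_0$ and $x_1=(y+v-\mu_1)/\sigma_1$, so that $x_1^2/x_0^2\to k$ as $|y|\to\infty$. Writing $c$ and $r_z$ as functions of $\epsilon=x$, we have
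$$r_z(x)=\Phi\big(\sqrt\beta\,(s_z+\rho x)\big),\qquad\theta'(y)=\frac{c(x_0)\varphi(x_0)}{\sigma_0}-\frac{c(x_1)\varphi(x_1)}{\sigma_1}.$$

If $\rho=0$, then $c$ is constant and $h_\pm(t)\asymp t$. If $\rho>0$, then $c\sim r_1$ at $-\infty$ and $c\sim1-r_0$ at $+\infty$. By Mills' ratio, in each tail both $c\varphi$ and its tail integral are asymptotic to functions of the form
$$\text{const}\cdot|x|^{a}\exp(-\beta x^2/2+a'|x|).$$
The normal tail has this form with $1$ in place of $\beta$. One such function, viewed as a function of another, is regularly varying. Its index is the ratio of the quadratic coefficients, as one sees by shifting $|x|$ by a multiple of $1/|x|$.

Since $k>1$, the first term of $\theta'$ dominates in both tails, which proves (iv). From now on, let $\rho>0$.

*Lower tail.* Here $G\sim\Phi(x_0)$ and $h_-(t)\sim C(t)$. The function $C$ has index $\beta$ and does not depend on $v$. Also,
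$$\Pr[A_t,D=1]\sim p_1\kappa_1(t),\qquad\kappa_1(t)=t^{k\beta+o(1)},\qquad\theta'/g\sim r_1(x_0).$$
Thus Assumption 3 holds. Assumption 4 holds if $\beta>3/2$ and $k\beta<2\beta-1$. These inequalities are $\rho^2>1/3$ and $k<1+\rho^2$.

*Upper tail.* Here
$$h_+\sim\kappa_0=\Phi(-x_0)^{\beta+o(1)},\qquad\Pr[A_t,D=0]\sim p_0\kappa_0,$$
$$\Pr[A_t,D=1]\sim\Phi(-x_1)=\Phi(-x_0)^{k+o(1)} .$$
Hence $h_+(t)=t^{\max\{1,\beta/k\}+o(1)}$. Condition (T) holds if $\beta/k<3/2$. If $\beta/k>3/2$, Assumption 4 holds with index $\beta/k$, rare status $0$ and $\lambda=\beta/k$. In every case, $h_+/h_-\to\infty$.

If $\rho^2<1/3$, both tails satisfy (T), which proves (i).

For (ii), define $a_n$ from $C$. Lemma 2 and (3) give $\sup_I|E_n^\pm|=O_p(a_n)$ for both $\mathbb P_n$ and $P_n$. Lemma 1 then gives the upper bound, and Theorem 2(ii) gives the lower bound.

In case (iii)(a), Theorems 3 and 4(ii) apply at every level, and $\sup_I|E_n^+|=o_p(a_n)$. The function $E_n^-$ is nondecreasing on $I$. By Lemma 3, its two endpoint values, divided by $a_n$, have the same limit law. Since they are ordered, their difference tends to zero in probability. This gives convergence in $\ell^\infty(I)$.

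In cases (b) and (c), we have $k\beta>2\beta-1$. Choose $t_n=n^{-x}$ with $1/(k\beta)<x<1/(2\beta-1)$. Since $nt_n^{k\beta+o(1)}\to0$, with high probability no treated observation has $G(R)\le t_n$. Untreated individuals in this region are imputed a value within the treated range, so they have $\widehat\Delta>v$.

Since $nt_n\gamma(t_n)^2=nt_n^{2\beta-1+o(1)}\to\infty$, Lemma 2 shows that nobody else in the lower tail is misplaced. Taking $v=\overline v$, we get $E_n^-\equiv0$ on $I$ with high probability. This holds for the sample and for the bootstrap sample.

In case (b), apply Lemma 3 to the upper tail and argue as in Theorems 3 and 4(ii). In case (c), the upper tail satisfies (T), and we argue as in Theorem 1. ∎

**Proof of Corollary 3.** Assumptions 1 and 2 hold. In the lower tail, let $u=q_0^{-1}(y)$ and $\tilde u=q_1^{-1}(y+v)$. Then $q_0(\tilde u)-y\to v-\delta(0)>0$. The Student density at $y$ is asymptotic to a multiple of $u^{1+1/\nu}$, and hence so is $\tilde u-u$. Since $G(y)$ lies between $u$ and $\tilde u$, we have $G(y)\sim u$.

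By the Mills' ratio calculation above, $c(u)$ is regularly varying with index $\rho^2/(1-\rho^2)$. Therefore
$$|\theta(y)|=C(\tilde u)-C(u)\sim c(u)(\tilde u-u),$$
and $h_-$ has index $\beta$. The same holds for $h_+$, which proves (i).

Under the conditions of (ii), each tail has a rare status that satisfies Assumption 4(b) with $\lambda=1/(1-\rho^2)\in(1,2\beta-1)$. At $|\epsilon|=x\to\infty$, the complier probabilities in the two tails are asymptotic to
$$\Phi\Big(\frac{s_1-|\rho|x}{\sqrt{1-\rho^2}}\Big)\quad\text{and}\quad\Phi\Big(\frac{-s_0-|\rho|x}{\sqrt{1-\rho^2}}\Big).$$
Since $s_0+s_1\ne0$, their ratio tends to zero or infinity. The same is then true of $h_-/h_+$, so the conditions of Theorem 3 hold. ∎
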